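# Optimal Regret under a Policy Churn Budget in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization is advocated for contextual bandits because its policies change smoothly. We ask how little the policy of a good learner can change. The *churn* of a learner is the total variation length of its policy sequence at a random context. With $K$ rounds, $A$ arms and a realizable loss class $\mathcal F$, we determine the minimax regret under a churn budget, up to logarithmic factors and away from explicit thresholds. For fixed $A$, regret $\widetilde O(\sqrt K)$ is attainable if and only if the budget is at least $\frac12+\frac13+\dots+\frac1A$. Smaller budgets give a staircase of rates that is tight in $K$, $A$ and $\log|\mathcal F|$. Our algorithms make $O(\log K)$ offline regression calls. We also show that `OPO-CMAB` of Levy and Mansour (2026) has unbounded churn with its published parameters, and that a smaller step size brings it arbitrarily close to the optimal constant.

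## 1 Introduction

In a stochastic *Contextual Multi-Armed Bandit* (CMAB), a learner repeatedly sees a random context, picks one of $A$ arms, and observes that arm's loss. Given an offline regression oracle for a realizable class $\mathcal F$, several algorithms achieve the near-optimal regret $\widetilde O(\sqrt{KA\log|\mathcal F|})$ over $K$ rounds. Levy and Mansour (2026) added a *Policy Optimization* (PO) method, `OPO-CMAB`, to this list. One of their main arguments for it is stability: exponential updates should fluctuate less than inverse gap weighting or deterministic optimism. They do not quantify this.

Their algorithm suggests a way to do so. It computes exploration bonuses by following one context through all past policies, as though that context had appeared in every round. We measure the length of this counterfactual trajectory,

$$\mathcal M_K(c)=\sum_{k=1}^{K-1}\mathrm{TV}\big(\pi_k(c,\cdot),\pi_{k+1}(c,\cdot)\big),$$

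and call it the *churn* at $c$. Suppose a user with context $c$ is served by each policy in turn. By chaining maximal couplings, $\mathcal M_K(c)$ is the smallest achievable expected number of times her assigned arm changes. How much churn does learning require, and is PO as stable as possible?

**Summary of main contributions.** Let $H_A=\sum_{j\le A}1/j$.

1. We find thresholds $1-1/A=M_1<M_2<\dots<M_{A-1}=H_A-1$. For a churn budget strictly between $M_m$ and $M_{m+1}$, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{KA\log|\mathcal F|}+(K\sqrt A)^{r_m}(\log|\mathcal F|)^{1-r_m}\Big),\qquad r_m=\frac1{2-2^{-m}}.$$
It is linear below $M_1$, and it has the unconstrained rate from $H_A-1$ onward (Theorem 3.1).

2. When $A$ grows with $K$, the churn needed for near-optimal regret has order $\min\{\log A,\log(\log K/\log A)\}$ (Corollary 3.2). It first rises and then *falls* with the number of arms.

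3. With its published parameters, `OPO-CMAB` can have churn $\Omega((\log K)^{1/8})$, even with two arms and an exact oracle. With a smaller step size it has churn at most $H_A-1+\epsilon$ and still has near-optimal regret (Theorems 5.1 and 5.2).

### 1.1 Related Literature Review

**CMAB with offline oracles.** Agarwal et al. (2012) proved the unconstrained lower bound. We reuse their device of placing independent problems on separate contexts. Simchi-Levi and Xu (2022) and Xu and Zeevi (2020) gave oracle-efficient algorithms that match it up to logarithms. The former changes its policy $O(\log\log K)$ times, which is the best churn bound we know of in earlier work. Attias et al. (2026) showed that PO needs no bonus and gave versions with $O(\log K)$ policy changes. Like them, we argue at a fixed context and average afterwards. Our step size in Theorem 5.2 agrees with theirs up to logarithms.

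**Limited adaptivity.** Batched bandits (Perchet et al., 2016; Gao et al., 2019) limit the number of policy updates. Switching constraints (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019) limit the number of changes in the played arm. The exponents $r_m$, and phase transitions between them, come from this literature, of which Simchi-Levi and Xu (2019) is closest to our work. In those models no fixed budget gives regret $\widetilde O(\sqrt K)$, even with two arms. Churn allows arbitrarily many small updates. Its staircase ends at a finite budget and has different thresholds and a different dependence on $A$.

**Churn and related techniques.** We take the word from Milani Fard et al. (2016) and Schaul et al. (2022), who study supervised learning and deep RL. Chen and Lu (2026) study a different instability, the variability of arm counts across runs. Harmonic numbers arise as they do here in metrical task systems (Borodin et al., 1992). Our algorithm builds on successive elimination (Even-Dar et al., 2006) and on searching random subsets of arms of many sizes (Katz-Samuels and Jamieson, 2020). The energy argument in Theorem 5.1 is modeled on cycling results for zero-sum games (Mertikopoulos et al., 2018).

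## 2 Preliminaries and Notations

The context set $\mathcal C$ is finite, and the arm set $\mathcal A$ has size $A\ge2$. The horizon $K\ge2$ is known. In round $k$ the learner chooses a policy $\pi_k$, which maps contexts to distributions over arms, using the history and internal randomness. A context $c_k\sim\mathcal D$ is then drawn independently. The learner plays $a_k\sim\pi_k(c_k,\cdot)$ and observes a loss $\ell_k\in[0,1]$ with conditional mean $f_\star(c_k,a_k)$.

**Learning objective.** Let $\Delta(c,a)=f_\star(c,a)-\min_bf_\star(c,b)$. The regret and the churn of a run are

$$\mathcal R_K=\sum_{k=1}^K\mathbb E_{c\sim\mathcal D}\langle\pi_k(c,\cdot),\Delta(c,\cdot)\rangle,\qquad \mathcal M_K=\mathbb E_{c\sim\mathcal D}\,\mathcal M_K(c).$$

A learner for the class $\mathcal F$ has *budget* $M$ if $\mathbb E\mathcal M_K\le M$ on every instance with $f_\star\in\mathcal F$. For given $K$, $A$ and a class size $F$, define

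$$\mathfrak R(M)=\sup_{\mathcal C,\ |\mathcal F|\le F}\ \ \inf_{\text{learners with budget }M}\ \ \sup_{\text{instances with }f_\star\in\mathcal F}\mathbb E\mathcal R_K .$$

**Additional notations.** An *$m$-step chain* is a sequence of integers $A=n_0\ge n_1\ge\dots\ge n_m\ge1$. Its *value* is $\sum_{i=1}^m(1-n_i/n_{i-1})$. This is the churn of passing through uniform distributions on nested sets of these sizes. Let $M_m$ be the largest value of an $m$-step chain. Lemma C.1 records its basic properties. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(KA)$.

### 2.1 Offline Function Approximation

**Assumption 2.1 (Realizability).** The function $f_\star$ lies in a known finite class $\mathcal F\subseteq[0,1]^{\mathcal C\times\mathcal A}$.

**Assumption 2.2 (Oracle).** The learner can compute $\hat f_k\in\arg\min_{f\in\mathcal F}\sum_{i<k}(f(c_i,a_i)-\ell_i)^2$.

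Define the counterfactual counts and the weighted error by

$$N_k(c,a)=\sum_{i<k}\pi_i(c,a),\qquad Z_k(c)=\sum_aN_k(c,a)\big(\hat f_k(c,a)-f_\star(c,a)\big)^2 .$$

**Lemma 2.3** (Xu and Zeevi, 2020, Lemma 5; Levy and Mansour, 2026, Corollary 4.1). *Let $\delta\in(0,1)$ and $\Lambda=68\log(4|\mathcal F|K^3/\delta)$. For any learner, the event $\mathcal E$ that $\mathbb E_cZ_k(c)\le\Lambda$ for all $k\le K$ has probability at least $1-\delta$.*

## 3 Algorithm and Main Results

Algorithm 1 keeps two sets of arms at each context. The *survivors* $S_s$ are the arms that are still cheap enough to play in epoch $s$. They share a small exploration mass $\alpha$. The *incumbents* $P_s$ carry the remaining mass, and they change only when one of them has been eliminated.

Exploration is deliberately uneven: the $j$-th survivor in a random order gets mass proportional to $1/j$. If many survivors are good, one of them comes early in the order and is estimated accurately. If few are good, the survivor set is about to shrink by a large factor, and these factors multiply to at most $A$.

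Let $L=\lfloor\log_2K\rfloor+1$. Epoch $s\le L$ consists of the rounds $k\le K$ with $2^{s-1}\le k<2^s$. All sets below depend on the context, which we omit.

> **Algorithm 1** (`LAZY-CMAB`)
>
> **Inputs:** $Q\ge1$, $\alpha\in(0,1)$, $B>0$, $J\in\{1,A\}$. Put $\tau_s=Q2^{-s}$ and $w_s(j)=\sqrt{Bj2^{-s}}$.
>
> **Initialization:** Draw one uniformly random ordering of $\mathcal A$. Set $P_1=\mathcal A$, and $S_s=\mathcal A$ for all $s\le1$. Write $\mathrm{rk}_s(a)$ for the position of $a$ within $S_s$ in this ordering.
>
> **For** $s=1,\dots,L$:
>
> 1. Throughout epoch $s$, play $p_s=(1-\alpha)\,\mathrm{Unif}(P_s)+\alpha h_s$, where $h_s(a)=1/(H_{|S_s|}\mathrm{rk}_s(a))$ on $S_s$. If $s=L$, stop.
> 2. Fit $g_s=\hat f_{2^s}$ and set $S_{s+1}=\{a\in S_s: g_s(a)\le\min_{S_s}g_s+\tau_s\}$.
> 3. Let $\bar g_s(a)=g_s(a)+w_s(\mathrm{rk}_s(a))$ and $T_s=\{a\in S_s:\bar g_s(a)\le\min_{S_s}\bar g_s+2w_s(J)\}$.
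> 4. If $P_s\subseteq S_{s-2}$, keep $P_{s+1}=P_s$. Otherwise *reset*: set $P_{s+1}=P_s\cap T_s$ if this is nonempty, and $P_{s+1}=T_s$ if not.

The *uniform variant* plays $p_s=\mathrm{Unif}(S_s)$ and skips steps 3 and 4. Both versions call the oracle $L-1$ times. Replaying the stored predictors at the observed context takes $O(AL)$ evaluations and operations per round.

**Theorem 3.1 (Regret under a churn budget).** *Let $F\ge A$ and $K\ge A\log_2F$. Fix $m\ge1$ and $\epsilon\in(0,1)$, and put*

$$R_m=\sqrt{KA\log F}+(K\sqrt A)^{r_m}(\log F)^{1-r_m},\qquad r_m=\frac1{2-2^{-m}}.$$

1. *If $M<M_1=1-1/A$, then $\mathfrak R(M)\ge(M_1-M)K/2$.*
2. *If $M\ge M_m+\epsilon$, then $\mathfrak R(M)=\widetilde O(R_m)$.*
3. *If $M\le M_{m+1}-\epsilon$ and $F\ge A^{m+1}$, then $\mathfrak R(M)=\widetilde\Omega(R_m)$.*
4. *If $M\ge H_A-1$, then $\mathfrak R(M)=\widetilde\Theta(\sqrt{KA\log F})$.*

*The hidden constants depend only on $m$ and $\epsilon$. Algorithm 1 attains part 2. Its uniform variant attains part 4, with $\mathcal M_K(c)\le H_A-1$ at every context in every run.*

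With four arms, for example, the dependence on $K$ is as follows.

| Budget | $[0,\frac34)$ | $(\frac34,1)$ | $(1,\frac{13}{12})$ | $[\frac{13}{12},\infty)$ |
|---|---|---|---|---|
| Minimax regret | $K$ | $K^{2/3}$ | $K^{4/7}$ | $K^{1/2}$ |

**Corollary 3.2 (Growing number of arms).** *Fix a sufficiently large constant $p$. For large $K$ and $2\le A\le\sqrt K$, the budget needed to attain expected regret $\sqrt{KA\log(2|\mathcal F|)}\,\log^pK$ for every finite class is*

$$\Theta_p\Big(\min\Big\{\log A,\ \log\frac{\log K}{\log A}\Big\}\Big).$$

**Discussion.** For fixed $A$, any budget below $H_A-1$ costs a polynomial factor in $K$. At $H_A-1$ the exponent drops directly to $1/2$, skipping the infinitely many remaining exponents of batched bandits.

The dependence on $A$ also differs. Batched elimination with $m$ updates has regret of order $A^{1-r_m}K^{r_m}$. The second term of $R_m$ has the factor $A^{r_m/2}$, which is smaller for every $m\ge2$. In particular, churn $2+\epsilon$ suffices for near-optimal regret once $A\ge K^{1/3}$.

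## 4 Regret and Churn Analysis

We bound the regret, then the churn, and then turn to the lower bounds. Full proofs of the three lemmas are in Appendix A.

**Lemma 4.1 (Regret bound).** *Let the sets $S_s$ be updated as in step 2. Suppose that, at every context, $p_s$ is supported on $S_{s-3}$ and is at least $1/U$ on $S_s$. Then on $\mathcal E$,*

$$\mathcal R_K\le16LQ+2LUK\Lambda/Q .$$

*Proof sketch.* An estimation error $e$ raises the best surviving loss by at most $e^2/\tau_s$. Both the mean of $e^2$ and $\tau_s$ scale as $2^{-s}$, so each epoch contributes equally. ∎

Lemma 4.1 does not depend on which recent survivors are the incumbents. We are therefore free to choose them to minimize churn.

**Lemma 4.2 (Churn bound).** *Given $m\ge1$, $\epsilon\in(0,1)$ and $J\in\{1,A\}$, set*

$$\alpha=\frac{\epsilon}{4L},\quad\delta=\frac\alpha K,\quad B=\frac{2H_AL\Lambda}{\alpha^2},\quad\iota=1+\log\frac{A^2}\alpha,\quad V=16BJ\iota,$$

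$$Q=\max\big\{4\sqrt{KAB},\ V^{1-r_m}(K\sqrt A)^{r_m}\big\}.$$

*Then Algorithm 1 has $\mathbb E\mathcal R_K\le17LQ+1$ and $\mathbb E\mathcal M_K\le m+\epsilon$. If $J=A$, then $\mathbb E\mathcal M_K\le M_m+\epsilon$.*

*Proof sketch.* At most contexts, the thresholds $x_i$ at successive resets satisfy $x_{i+1}^2<(V/Q)\gamma_ix_i$, where the shrinkage factors $\gamma_i$ multiply to at most $A$. An $(m+1)$-st reset would then fall after round $K$. ∎

**Lemma 4.3 (Lower bounds).** *Let $d\ge1$ be an integer with $dA\le K$.*

*(a) For some class of size $A$, every learner with budget $M$ has worst-case expected regret at least $(1-1/A-M)K/2$.*

*(b) For some class of size $A^d$, every learner has worst-case expected regret at least $\sqrt{KdA}/32$.*

*(c) Let $m\ge1$ and $\theta\in(0,1)$. Let $n_0,\dots,n_{m+1}=1$ be a chain of value $v$, and suppose*

$$\sqrt{KdA}\le R\le d\Big(\frac{\theta^4K\sqrt{n_m}}{8d}\Big)^{r_m}.\tag{1}$$

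*For some class of size at most $A^{(m+1)d}$, every learner with worst-case expected regret at most $R$ has $\mathbb E\mathcal M_K\ge v-2(m+1)\theta$ on some instance.*

*Proof sketch.* Hide random nested sets of sizes $n_i$, with rapidly decreasing gaps. Low regret forces the learner into the $(i-1)$-st set before it can locate the $i$-th. It must later move about $1-n_i/n_{i-1}$ of its mass. ∎

**Proof of Theorem 3.1.** Part 1 is Lemma 4.3(a).

For part 2, let $q=\lceil2m/\epsilon\rceil$ and apply Lemma 4.2 with $\epsilon/2$. If $A\ge q^m$, take $J=1$. Lemma C.1 then gives $m\le M_m+\epsilon/2$. Otherwise take $J=A<q^m$. In both cases the budget is met and $V=\widetilde O(\log F)$.

For part 3, let $q=\lceil2(m+1)/\epsilon\rceil$. There is an $(m+1)$-step chain ending in 1 with value at least $M_{m+1}-\epsilon/2$ and with $n_m\ge A/q^{m+1}$. Indeed, take an optimal chain if $A<q^{m+1}$, and the chain of Lemma C.1 otherwise. Put

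$$d=\Big\lfloor\frac{\log F}{(m+1)\log A}\Big\rfloor,\qquad\theta=\frac{\epsilon}{8(m+1)},$$

and let $R$ be the right side of (1). If $R\ge\sqrt{KdA}$, then by Lemma 4.3(c) regret at most $R$ forces churn at least $M_{m+1}-3\epsilon/4>M$. Together with Lemma 4.3(b), this gives $\mathfrak R(M)\ge\max\{R,\sqrt{KdA}\}/32=\widetilde\Omega(R_m)$ in all cases.

For part 4, the uniform variant passes through uniform distributions on nested sets, so its churn is at most $H_A-1$ by Lemma C.1. Lemma 4.1 with $U=A$ and $Q=\sqrt{KA\Lambda}$ gives $\mathcal R_K\le18L\sqrt{KA\Lambda}$ with probability at least $1-\delta$. Take $\delta=1/K$. The lower bound is Lemma 4.3(b) with $d=\lfloor\log F/\log A\rfloor$. ∎

## 5 The Churn of Policy Optimization

`OPO-CMAB` starts from the uniform policy and sets $\pi_{k+1}(c,a)\propto\pi_k(c,a)e^{-\eta\hat\ell_k(c,a)}$, where

$$\hat\ell_k=\max\{0,\hat f_k-b_k\},\qquad b_k(c,a)=\min\Big\{1,\frac{\beta/2}{1+N_k(c,a)}\Big\}.$$

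Levy and Mansour prove their regret bound with $\beta=\sqrt{K\Lambda/(2A)}$ and $\eta=\Theta(\sqrt{\log A/K})$.

**Theorem 5.1 (The published parameters oscillate).** *Fix $\delta$. Take one context, two arms with mean losses $1/2$ and $1$, and $\mathcal F=\{f_\star\}$. With the parameters above, `OPO-CMAB` has $\mathcal M_K=\Omega((\log K)^{1/8})$.*

This grows faster than the $O(\log\log K)$ churn of batched inverse gap weighting, although there is no estimation error. The bonus acts on the *cumulative* probability of an arm, so it behaves like a weakly damped spring of stiffness $\eta\beta$. A smaller step size makes the spring weak.

**Theorem 5.2 (Retuned PO is optimally stable).** *Let $\epsilon\in(0,1)$, keep $\beta$, and set*

$$\lambda=2+\log A,\qquad\Gamma=6\beta A\log(eK)+K\Lambda/\beta,\qquad\eta=\frac{\epsilon}{2\lambda^2\Gamma}.$$

*With probability at least $1-\delta$, `OPO-CMAB` satisfies*

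$$\mathcal M_K\le H_A-1+\epsilon,\qquad\mathcal R_K=\widetilde O\big(\epsilon^{-1}\sqrt{KA\log(2|\mathcal F|/\delta)}\big).$$

By Theorem 3.1, no algorithm can replace $H_A-1$ by a smaller constant. The proofs of Theorems 5.1 and 5.2 are in Appendix B.

## 6 Conclusions and Discussion

With a fixed number of arms, near-optimal regret requires churn $H_A-1$ and no more. The stability attributed to policy optimization is real, down to this constant, provided the step size is small relative to the bonus.

Three questions remain open. We do not determine the rate exactly at the intermediate thresholds $M_1,\dots,M_{A-2}$. Below $H_A-1$ our algorithm meets its budget on average over contexts, and a budget at every context may cost more. Finally, our algorithms use the horizon $K$.

## References

- Agarwal, Dudík, Kale, Langford and Schapire (2012). Contextual bandit learning with predictable rewards. AISTATS.
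- Attias, Levy, Ryabchenko, Mansour and Stemmer (2026). Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888.
- Borodin, Linial and Saks (1992). An optimal on-line algorithm for metrical task system. JACM.
- Cesa-Bianchi, Dekel and Shamir (2013). Online learning with switching costs and other adaptive adversaries. NeurIPS.
- Chen and Lu (2026). Bandit allocational instability. arXiv:2602.07472.
- Even-Dar, Mannor and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR.
- Gao, Han, Ren and Zhou (2019). Batched multi-armed bandits problem. NeurIPS.
- Katz-Samuels and Jamieson (2020). The true sample complexity of identifying good arms. AISTATS.
- Levy and Mansour (2026). Optimal regret for policy optimization in contextual bandits. arXiv:2602.13700.
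- Mertikopoulos, Papadimitriou and Piliouras (2018). Cycles in adversarial regularized learning. SODA.
- Milani Fard, Cormier, Canini and Gupta (2016). Launch and iterate: reducing prediction churn. NeurIPS.
- Perchet, Rigollet, Chassang and Snowberg (2016). Batched bandit problems. Annals of Statistics.
- Schaul, Barreto, Quan and Ostrovski (2022). The phenomenon of policy churn. NeurIPS.
- Simchi-Levi and Xu (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- Simchi-Levi and Xu (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research.
- Xu and Zeevi (2020). Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. arXiv:2007.07876.

## A Proofs: Regret and Churn Analysis

### A.1 Proof of Lemma 4.1

Fix a context. For $s<L$ let $e_s=\max_{a\in S_s}|g_s(a)-f_\star(a)|$. Epoch $s$ alone gives $N_{2^s}(a)\ge2^{s-1}/U$ on $S_s$. Hence $e_s^2/\tau_s\le2UZ_{2^s}/Q$. The sum $X=\sum_{s<L}e_s^2/\tau_s$ therefore satisfies $\mathbb E_cX\le2LU\Lambda/Q$ on $\mathcal E$.

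Let $v_s=\min_{S_s}\Delta$, so $v_1=0$. If a best arm of $S_s$ is eliminated, then the minimizer of $g_s$ on $S_s$, which survives, has gap at most $v_s+2e_s-\tau_s$. Since $2e_s\le\tau_s+e_s^2/\tau_s$, in all cases

$$v_{s+1}\le v_s+e_s^2/\tau_s .$$

Every $a\in S_{s+1}$ has $\Delta(a)\le v_s+\tau_s+2e_s\le2\tau_s+X$. So every arm of $S_s$ has gap at most $4\tau_s+X$. This also holds for $s\le1$, because then $4\tau_s\ge1$.

Epoch $s$ has at most $2^{s-1}$ rounds and plays within $S_{s-3}$, and $2^{s-1}\cdot4\tau_{s-3}=16Q$. The regret at this context is thus at most $16LQ+KX$. Average over contexts. ∎

### A.2 Proof of Lemma 4.2

**Regret.** Step 4 ensures $P_{s+1}\subseteq S_{s-2}$. So Lemma 4.1 applies with $U=AH_A/\alpha$. Since $2UK\Lambda\le KAB\le Q^2$, we have $\mathcal R_K\le17LQ$ on $\mathcal E$. The complement of $\mathcal E$ adds at most $\delta K\le1$ to the expectation.

**Good contexts.** Draw $c\sim\mathcal D$ independently of the run, and let $G(x)=\{a:\Delta(c,a)\le x\}$. Call $c$ *good* if both of the following hold.

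- (G1) $Z_{2^s}(c)\le L\Lambda/\alpha$ for all $s<L$.
- (G2) For all $0\le x\le y$, the first arm of $G(x)$ in the random ordering has position at most $\iota|G(y)|/|G(x)|$ within $G(y)$.

By Markov's inequality, (G1) fails with probability at most $\delta+\alpha$. For (G2), there are at most $A^2$ pairs of sets, and they do not depend on the ordering. For sizes $u\le v$, the failure probability is at most $(1-u/v)^{\lfloor\iota v/u\rfloor}\le e^{1-\iota}=\alpha/A^2$. So $c$ is good with probability at least $1-3\alpha$.

Fix a good context. On $S_s$ we have $N_{2^s}(a)\ge\alpha2^{s-1}/(H_A\mathrm{rk}_s(a))$. Using (G1), $2^s\le K$ and $Q\ge4\sqrt{KAB}$, we get for $s<L$ and $a\in S_s$

$$|g_s(a)-f_\star(a)|\le w_s(\mathrm{rk}_s(a))\le w_s(A)\le\tau_s/4.\tag{2}$$

If $S_s$ contains an optimal arm, (2) shows that step 2 keeps every arm of $S_s$ with gap at most $\tau_s/2$. It also shows that step 2 removes every arm with gap above $3\tau_s/2$. By induction,

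$$G(\tau_s)\subseteq S_s\subseteq G(3\tau_s)\qquad\text{for all }s\le L.\tag{3}$$

**There are at most $m$ resets.** Suppose the first $m+1$ resets occur at $s_1<\dots<s_{m+1}<L$, and put $x_i=\tau_{s_i}$. At reset $i$ some incumbent lies outside $S_{s_i-2}$. By (3) its gap exceeds $4x_i$. In particular $x_1<1$.

Fix $i\le m$ and write $s=s_i$. The incumbents at the next reset lie in $T_s\subseteq S_s$. This forces $s_{i+1}\ge s+3$, so $3x_{i+1}\le x_i$. By (3),

$$G(3x_{i+1})\subseteq S_s\subseteq G(3x_i).$$

Let $\gamma_i=|G(3x_i)|/|G(3x_{i+1})|\ge1$, and let $b$ be the first arm of $G(3x_{i+1})$. By (G2), $\mathrm{rk}_s(b)\le\iota\gamma_i$. Let $a\in T_s$ be an incumbent that triggers the next reset. By (2) and the definition of $T_s$,

$$f_\star(a)\le\bar g_s(a)\le\bar g_s(b)+2w_s(J)\le f_\star(b)+4w_s(J\iota\gamma_i).$$

On the other hand, $\Delta(a)>4x_{i+1}$ and $\Delta(b)\le3x_{i+1}$. Since $2^{-s}=x_i/Q$, it follows that

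$$x_{i+1}^2<(V/Q)\,\gamma_i\,x_i .$$

Iterate this inequality. Each $\gamma_i$ receives an exponent of at most $1/2$, and the product $\prod_i\gamma_i$ telescopes to at most $A$. Therefore

$$x_{m+1}<(V/Q)^{1-2^{-m}}\sqrt A\le Q/K,$$

where the last step is the second lower bound on $Q$. But $x_{m+1}=Q2^{-s_{m+1}}\ge Q/K$, a contradiction.

**Churn.** At a good context, the path $\mathrm{Unif}(P_s)$ thus has length at most $m$. If $J=A$, then (2) puts an optimal arm $a_\star$ in every $T_s$, because

$$\bar g_s(a_\star)\le f_\star(a_\star)+2w_s(A)\le\min_{S_s}\bar g_s+2w_s(A).$$

In that case $a_\star$ is always an incumbent, the sets $P_s$ are nested, and the length is at most $M_m$. The exploration component adds at most $\alpha L$. Contexts that are not good add at most $3\alpha L$ in expectation. Finally, $4\alpha L=\epsilon$. ∎

### A.3 Proof of Lemma 4.3

**Construction.** Fix a chain $n_0,\dots,n_j=1$ and numbers $1/2\ge\Delta_1\ge\dots\ge\Delta_j>0$. Let $\mathcal D$ be uniform on $d$ contexts.

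Independently for each context, draw sets $\mathcal A=\mathcal A_0(c)\supseteq\dots\supseteq\mathcal A_j(c)$ as follows. Arrange $\mathcal A_{i-1}(c)$ on a cycle by label, and let $\mathcal A_i(c)$ be $n_i$ consecutive arms with a uniformly random starting point. Each arm of $\mathcal A_{i-1}(c)$ is then retained with probability $n_i/n_{i-1}$.

Losses are Bernoulli, with mean $1/4+\Delta_i$ on $\mathcal A_{i-1}(c)\setminus\mathcal A_i(c)$ and mean $1/4$ on $\mathcal A_j(c)$. The possible mean functions form a class of size at most $A^{jd}$.

Let $\phi_i(k)$ be the expected mass that $\pi_k(c,\cdot)$ places on $\mathcal A_i(c)$, averaged over the instance, the run and $c\sim\mathcal D$. Let $\bar R$ and $\bar M$ be the expected regret and churn averaged over the instance. Arms outside $\mathcal A_i(c)$ have gap at least $\Delta_i$, so

$$\bar R\ge\Delta_i\sum_{k=1}^K(1-\phi_i(k)).\tag{4}$$

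We claim that

$$\phi_i(k)\le\frac{n_i}{n_{i-1}}+\Delta_i\sqrt{\frac{3(k-1)\,n_i}{d\,n_{i-1}}}.\tag{5}$$

Fix $c$. Condition on the sets of the other contexts and on $\mathcal A_0(c),\dots,\mathcal A_{i-1}(c)$. Let $\mathbb P$ be the true law of the learner's randomness and the first $k-1$ rounds. Let $\mathbb Q$ be this law when every arm of $\mathcal A_{i-1}(c)$ has mean $1/4+\Delta_i$ at $c$.

The law $\mathbb Q$ does not depend on the remaining sets. Averaging over them, under $\mathbb Q$ the expected mass on $\mathcal A_i(c)$ is at most $n_i/n_{i-1}$. Likewise, the expected number of plays of $\mathcal A_i(c)$ at $c$ is at most $(k-1)n_i/(dn_{i-1})$.

The two environments differ only on those plays. There the means lie in $[1/4,3/4]$ and differ by at most $\Delta_i$, so each such play adds at most $\frac{16}3\Delta_i^2$ to $\mathrm{KL}(\mathbb Q\|\mathbb P)$. Pinsker's and Jensen's inequalities give (5).

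**Part (a).** Use one context, the chain $(A,1)$ and $\Delta_1=1/2$. Then $\phi_1(k)\le\phi_1(1)+\bar M\le1/A+M$. Apply (4).

**Part (b).** Use the chain $(A,1)$ and $\Delta_1=\frac18\sqrt{dA/K}$. Then (5) gives $\phi_1(k)\le3/4$. Apply (4).

**Part (c).** Let $j=m+1$ and $y=\theta^3d/(2R)$, so $y\le1$. Set

$$\Delta_i=\tfrac12y^{1-2^{1-i}}\quad(i\le m),\qquad\Delta_{m+1}=\frac{2R}{\theta K}.$$

These numbers satisfy

$$\Delta_i^2\,\frac{n_i}{n_{i-1}}\le\frac y2\,\Delta_{i-1}\qquad(2\le i\le m+1).\tag{6}$$

For $i\le m$ this holds because $\Delta_i^2=y\Delta_{i-1}/2$. For $i=m+1$ it reads $4R/(\theta K)\le\sqrt{n_m}\,y^{1-2^{-m}}$. That follows from the upper bound in (1), since $y^{1-2^{-m}}\ge\frac{\theta^3}2(d/R)^{1-2^{-m}}$.

The lower bound in (1) gives $yn_m/2\le dA/R\le R/K\le\Delta_{m+1}$. Together with (6), this yields $\Delta_{m+1}\le\Delta_m$, so the construction is valid.

Suppose $\bar R\le R$. Let $k_0=1$, and let $k_i$ be the first round with $\phi_i(k)\ge1-\theta$. These rounds are deterministic. They exist by (4), because $R<\theta K\Delta_i$. They are nondecreasing because the sets are nested. Inequality (4) also gives $k_i-1\le R/(\theta\Delta_i)$.

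Substituting this bound and (6) into (5) yields $\phi_i(k_{i-1})\le n_i/n_{i-1}+\theta$ for every $i$. By the triangle inequality for total variation,

$$\bar M\ge\sum_{i=1}^{m+1}\big(\phi_i(k_i)-\phi_i(k_{i-1})\big)\ge\sum_{i=1}^{m+1}\Big(1-\frac{n_i}{n_{i-1}}-2\theta\Big).\qquad∎$$

### A.4 Proof of Corollary 3.2

Let $\mu$ be the minimum in the statement, so $\mu\ge\log2$.

For the upper bound, the uniform variant has churn at most $H_A-1\le\log A$. Alternatively, use Lemma 4.2 with $J=1$, $\epsilon=1/2$ and $m=\lceil\log_2(1+\log K/\log A)\rceil$. Then $K\le A^{2^m-1}$, which is equivalent to $(K\sqrt A)^{r_m}\le\sqrt{KA}$. Hence $Q\le\sqrt{KAV}$, and the churn is at most $m+1/2$.

For the lower bound, take $d=1$. The classes we use have $\log(2|\mathcal F|)\le\log^2K$, so the target regret is at most $R=\sqrt{KA}\log^{p+1}K=o(K)$. Lemma 4.3(a) then forces a budget of at least $1/4$. Let

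$$j=\Big\lfloor\min\Big\{\log_2A,\ \log_2\frac{\log K}{\log(8^5A\log^{2p+2}K)}\Big\}\Big\rfloor .$$

If $j\ge2$, put $m=j-1$ and $\theta=1/8$, and use the $j$-step chain of Lemma C.1 with $q=2$. Condition (1) holds because $R^{2-2^{-m}}\le R^2K^{-2^{-j}}\le8^{-5}K$. Lemma 4.3(c) then forces a budget of at least $j/4$.

If $A\ge\log K$, the denominator in $j$ is $O_p(\log A)$. If $A<\log K$, the second entry of the minimum is at least $\frac12\log A$ for large $K$. In both cases $j\ge\mu/2-O_p(1)$, so $\max\{1,j\}/4=\Omega_p(\mu)$. ∎

## B Proofs: The Churn of Policy Optimization

### B.1 Proof of Theorem 5.1

Put $h=2/\beta=O(K^{-1/2})$ and $\kappa=\eta\beta/2=\Theta(\sqrt{\log K})$. In the variables $y_a=h(1+N_k(a))$ and $z=\log(\pi_k(1)/\pi_k(2))$, the algorithm is the Euler scheme with step $h$ for

$$\dot y_1=p,\qquad\dot y_2=1-p,\qquad\dot z=\kappa u,$$

$$p=\frac1{1+e^{-z}},\qquad u=\Big(1-\frac1{y_2}\Big)_+-\Big(\frac12-\frac1{y_1}\Big)_+ .$$

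It starts at $(h,h,0)$. Read each positive part as 0 at $y_a=0$. The vector field then has norm and Lipschitz constant $O(\kappa)$. By Grönwall's inequality, on the time interval $[0,5]$ the scheme stays within $he^{O(\kappa)}=o(1)$ of the solution started at the origin. This interval covers $O(\beta)=o(K)$ rounds. So it suffices to show that this solution crosses the strip $|z|\le3$ at least $\Omega(\kappa^{1/4})$ times, since each crossing changes $p$ by more than $0.9$.

**The initial push.** Until time 2 we have $z=0$, and $y_1(2)=y_2(2)=1$. Let $t_0$ be the time at which $y_1=2$. On $[2,t_0]$ we have $u=1-1/y_2\ge0$. So $p$ is nondecreasing there, and $t_0\in[3,4]$. On the same interval,

$$\frac{d}{dt}\log p=\kappa(1-1/y_2)\,\dot y_2,\qquad\text{so}\qquad\kappa(y_2-1-\log y_2)\le\log2 .$$

Hence $y_2-1$ and $u$ are $O(\kappa^{-1/2})$ there, and $z(t_0)=O(\sqrt\kappa)$. Also $1-p(t_0)\le y_2(t_0)-1\to0$, so $z(t_0)\to\infty$.

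**The oscillation.** On $I=[t_0,t_0+1]$ we have $y_1,y_2\in[1,3]$ and no clipping occurs. Thus $\dot u=(1-p)/y_2^2-p/y_1^2$. Define

$$E=\frac\kappa2u^2+\frac{\log(1+e^z)}{y_1^2}+\frac{\log(1+e^{-z})}{y_2^2}.$$

In $\dot E$, the terms containing $\dot u$ and $\dot z$ cancel. The terms containing $\dot y_1$ and $\dot y_2$ give $-2E\le\dot E\le0$. We have $E(t_0)\to\infty$ and $E(t_0)=O(\sqrt\kappa)$. So for large $K$, throughout $I$, we have $E\ge5$ and $|u|=O(\kappa^{-1/4})$.

When $|z|\le3$, the last two terms of $E$ sum to less than 4, so $|\dot z|\ge\sqrt\kappa$. Apart from the two ends of $I$, every visit to the strip is therefore a full crossing, and it takes time at most $6/\sqrt\kappa$.

When $z\ge3$ we have $\dot u\le-1/20$, and when $z\le-3$ we have $\dot u\ge1/20$. Since $|u|=O(\kappa^{-1/4})$, every stay outside the strip lasts $O(\kappa^{-1/4})$. Hence $I$ contains $\Omega(\kappa^{1/4})$ crossings. ∎

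### B.2 Proof of Theorem 5.2

Fix a context, and label the arms so that their gaps satisfy $0=\Delta_1\le\dots\le\Delta_A$. Put

$$\zeta_k=\frac{1+Z_k}{2\beta},\qquad\rho=\eta\Big(6\beta A\log(eK)+\sum_{k=1}^K\zeta_k\Big).$$

We prove the following deterministic bounds at this context:

$$\sum_k\langle\pi_k,\Delta\rangle\le\frac{3(\log A+2\rho)}\eta,\qquad\mathcal M_K(c)\le H_A-1+2\lambda^2\rho.\tag{7}$$

On $\mathcal E$ we have $\mathbb E_c\rho\le\eta\Gamma$, so (7) implies the theorem.

**Estimation errors.** As in Levy and Mansour (2026), the AM–GM inequality gives $|\hat f_k(a)-f_\star(a)|\le b_k(a)+\zeta_k$. So the error $\varepsilon_k=\hat\ell_k-f_\star$ satisfies

$$-2b_k(a)-\zeta_k\le\varepsilon_k(a)\le\zeta_k.\tag{8}$$

Using $x\le2\log(1+x)$ on $[0,1]$ and telescoping, we also get $\sum_k\langle\pi_k,b_k\rangle\le\beta A\log(K+1)$.

**Interpolation.** Let $\varepsilon(t)=\varepsilon_k$ for $t\in[k-1,k)$, and define

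$$w_a(t)=\exp\Big(-\eta t\Delta_a-\eta\int_0^t\varepsilon_a\Big),\qquad W=\sum_aw_a,\qquad p=w/W .$$

Then $p(k-1)=\pi_k$. Since $\eta\le1$, the vector $p(t)$ is coordinatewise within a factor 3 of $\pi_k$ on $[k-1,k]$. Hence (8) gives

$$\eta\int_0^K\langle p,|\varepsilon|\rangle\le\rho,\qquad w_a(t)\ge e^{-\rho-\eta t\Delta_a}.\tag{9}$$

We have $\frac d{dt}\log W=-\eta\langle p,\Delta+\varepsilon\rangle$, $W(0)=A$ and $W\ge w_1\ge e^{-\rho}$. Therefore

$$W\le Ae^\rho,\qquad\eta\int_0^K\langle p,\Delta\rangle\le\log A+2\rho.\tag{10}$$

This proves the regret bound in (7).

**A crude churn bound.** Write $\dot p=u+\xi$, where

$$u_a=\eta p_a(\langle p,\Delta\rangle-\Delta_a),\qquad\xi_a=\eta p_a(\langle p,\varepsilon\rangle-\varepsilon_a).$$

Both vectors sum to zero, and $\int_0^K\frac12\|\xi\|_1\le\rho$ by (9). Thus

$$\mathcal M_K(c)\le\rho+\int_0^K\sum_a(u_a)_+.\tag{11}$$

By (10), this is at most $\log A+3\rho$. If $\rho>1/\lambda$, that is at most $H_A-1+(\lambda+3)\rho$, which proves (7). From now on assume $\rho\le1/\lambda$.

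**The policy nearly respects the true order.** By (9) and (10), $\pi_i(a)\ge e^{-2\rho-\eta(i-1)\Delta_a}/A$. Using $e^{2\rho}\le3$ and $1-e^{-x}\ge x/(1+x)$, we obtain

$$1+N_k(a)\ge\sum_{i\le k}\pi_i(a)\ge\frac1{3A}\int_0^ke^{-\eta t\Delta_a}\,dt\ge\frac{k}{3A(1+\eta k\Delta_a)}.$$

So $2b_k(a)\le3\beta A(1/k+\eta\Delta_a)$. Now (8) gives $-\eta\int_0^t\varepsilon_a\le\rho+\rho\eta t\Delta_a$.

Fix an arm $j$ and put $x=e^{-\eta t\Delta_j}$. We have just shown that $w_j\le e^\rho x^{1-\rho}$. By (9),

$$\sum_{i\le j}w_i\ge e^{-\rho}\max\{1,jx\}\ge e^{-\rho}(jx)^{1-\rho}.$$

Consequently

$$\frac{p_j}{p_1+\dots+p_j}\le\frac{e^{2\rho}j^\rho}{j}\le\frac{e^{\lambda\rho}}j.\tag{12}$$

**The sharp bound.** Let $U_j=u_1+\dots+u_j$. The ratio $u_j/p_j$ is nonincreasing in $j$, and $U_A=0$. Hence $U_j\ge0$ and $u_j/p_j\le U_j/(p_1+\dots+p_j)$. By (12), $(u_j)_+\le e^{\lambda\rho}U_j/j$.

The mass $p_1+\dots+p_j$ starts at $j/A$ and never exceeds 1, so $\int_0^KU_j\le1-j/A+\rho$. Substituting into (11),

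$$\mathcal M_K(c)\le\rho+e^{\lambda\rho}\sum_{j=1}^A\frac{1-j/A+\rho}j=\rho+e^{\lambda\rho}(H_A-1+\rho H_A).$$

Finally, $e^{\lambda\rho}\le1+2\lambda\rho\le3$ and $H_A\le\lambda-1$. The right side is therefore at most $H_A-1+2\lambda^2\rho$. ∎

## C Auxiliary Lemma

**Lemma C.1.** *We have $1-1/A=M_1<\dots<M_{A-1}=H_A-1$, and $M_m=H_A-1$ for $m\ge A-1$. Also $M_m\le m$. If $q\ge2$ is an integer and $A\ge q^m$, then the chain with $n_i=\lfloor A/q^i\rfloor$ for $i<m$ and $n_m=1$ has value at least $m(1-1/q)$ and satisfies $n_{m-1}\ge A/q^m$.*

*Proof.* Repeated entries add nothing to the value of a chain. Adding a missing integer strictly increases it. This is clear at the end of the chain, and between two entries it follows from $(1-x)+(1-y)>1-xy$ for $x,y\in(0,1)$. So the chain $A,A-1,\dots,1$, whose value is $H_A-1$, is optimal, and every chain with fewer steps can be improved by one more step.

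Each step contributes at most 1, so $M_m\le m$. In the stated chain every ratio $n_i/n_{i-1}$ is at most $1/q$, and $n_{m-1}\ge A/(2q^{m-1})\ge A/q^m$. ∎
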